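# Multi-Model Federated Learning over a Noiseless Analog Downlink: Linear Superposition Gains up to a Factor of Two over Time Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast federated learning (FL) can train $M$ models when the downlink carries only $N<M$ analog vectors per round. We assume noiseless links and consider linear schemes, which rotate each model by one fixed unitary matrix and otherwise combine vectors with scalar weights. Suppose that local training is known only to be a $q$-contraction, $N$ divides $M$, and the model dimension is large relative to the number of rounds. We show that the optimal worst-case squared error then shrinks per round by the factor $\gamma$ that solves $q^2\sum_{s=1}^{M/N}\gamma^{-s}=M/N$. The resulting speedup over sequential training exceeds the value $N$ of interference-free time sharing, is below $2MN/(M+N)$, and tends to this limit as $q\to1$. The optimal scheme creates inter-model interference on purpose. For $N=1$ it needs a single antenna, and for $N>1$ it needs the $N$ streams to be separable at the devices. Without random rotations, no linear scheme beats the worst-case rate of time sharing. The lower bound also holds for gradient-based training of strongly convex quadratics, where a momentum method attains it on a random ensemble.

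## I. Introduction

In wireless federated learning (FL) [1], a base station (BS) must deliver a fresh model to the devices in every round, and analog broadcast is an efficient way to do so [2]. When several models are trained at once [3], they compete for this downlink. It is then natural to ask how much faster concurrent training can be than training the models in turn over the same channel.

Zhang, Dong, Liang, Afana and Ahmed [4] introduced multi-model FL over an analog downlink. They bound the optimality gap through the sum of inverse signal-to-interference-plus-noise ratios (SINRs), minimize this sum by multicast beamforming, and observe gains over sequential training with 128 antennas and at most 12 devices. Their later work [5] treats the uplink and gives the models orthogonal downlink channels. Neither paper has a lower bound. Moreover, the interference term of [4] cannot vanish when the BS has fewer antennas than models, a difficulty familiar from overloaded multicasting [6]. The obvious remedy is to serve $N$ models at a time, which gives a speedup of $N$.

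Other work reduces the downlink cost of a single model. Differential coding is studied in [7]. Lower bounds under compression are given in [8], [9], and [9] also obtains savings by sending different vectors to different workers. These lower bounds hold up to constant factors and do not address models that share a signal. For one model, the optimal linear rates are known for contractions [10] and for quadratics [11]. We know of no earlier exact rate for several models sharing a broadcast.

This paper determines that rate for noiseless links and the linear schemes defined in Section II. We fix the number of rounds and let the model dimension grow.

- For $q$-contractive local training and $N\mid M$ separable streams, we construct a scheme whose squared error shrinks by the factor $\gamma$ in (6) per round (Proposition 1).
- We prove that no linear scheme has a better worst-case rate, for any channels or beamformers. If the rotations are not random, the bound rises to the time-sharing rate (Proposition 2).
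- Both lower bounds also hold for quadratic losses with one gradient step per round. On a random ensemble of such losses, a heavy-ball method attains $\gamma$, while every time-sharing method is slower (Proposition 3).

Thus, as $q\to1$, a single antenna trains $M$ models $2M/(M+1)$ times as fast as sequential training, and this constant is optimal in our setting. The reason is the age of the devices' information. Time sharing advances a model once every $M$ rounds. Superposition advances it in every round, using information of average age $(M+1)/2$.

Several ingredients have precedents. Cyclic Fourier modulation of estimation errors appears in feedback coding [12], [13], and our determinant argument resembles the dependence-balance converse in [14]. Removing known interference from a nonlinear response is in the spirit of orthogonal approximate message passing [15], and we use the Haar conditioning technique of [16]. Our hard instance joins copies of the classical chain [11] in the Fock space of free probability [17]. A factor of two from fresher information also recalls the comparison of the Gauss–Seidel and Jacobi methods [18].

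## II. System Model

### A. Multi-Model FL System

A BS and $K$ devices train $M$ models. Following [4], we pack two real parameters into one complex number and pad the models to a common length. Model $m$ is then a vector in $\mathbb C^d$, with optimum $\theta_m^\star$. All models start at zero.

In each round $t=0,\dots,T-1$, one device group works on each model, under a schedule fixed in advance, such as round robin. Each device applies its local routine to an input vector, and the uplink delivers a weighted average of the results. If the group working on model $m$ starts from $\theta$, we denote this average by $\Phi_{m,t}(\theta)$.

**Assumption 1.** There are $q\in(0,1)$ and $\zeta\ge0$ such that, for all $m$, $t$ and $\theta$,

$$\|\Phi_{m,t}(\theta)-\theta_m^\star\|\le q\|\theta-\theta_m^\star\|+\zeta. \tag{1}$$

For example, let the local losses be $L$-smooth and $\lambda$-strongly convex, as in [4], and let each device take $J$ full gradient steps of size $\eta\le1/L$. Then (1) holds with $q=(1-\eta\lambda)^J$ and $\zeta=\max_{m,t}\|\Phi_{m,t}(\theta_m^\star)-\theta_m^\star\|$. The drift $\zeta$ is caused by data heterogeneity and is present even with a perfect downlink.

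The lower bounds concern two classes. In both, $\|\theta_m^\star\|\le1$, and all devices use the same map $\Phi_m$ for model $m$ in every round.

- **Class $\mathcal C$.** The map $\Phi_m$ is $q$-Lipschitz with fixed point $\theta_m^\star$.
- **Class $\mathcal Q$.** The loss $F_m$ is quadratic, with minimizer $\theta_m^\star$ and a Hermitian Hessian with spectrum in $[\lambda,L]$, where $0<\lambda<L$. The map is $\Phi_m(\theta)=\theta-\nabla F_m(\theta)/\alpha$. For this class we set
$$\alpha=\frac{(\sqrt L+\sqrt\lambda)^2}{4},\qquad q=\frac{\sqrt L-\sqrt\lambda}{\sqrt L+\sqrt\lambda}.$$
The step size is immaterial, since the BS knows the input and can recover the gradient.

We measure the outputs $\hat\theta_m$ after $T$ rounds by

$$\mathcal E=\frac1M\sum_{m=1}^M\mathbb E\|\hat\theta_m-\theta_m^\star\|^2. \tag{2}$$

This is within a factor $M$ of the maximum over models used in [4], so both criteria give the same rate.

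### B. Wireless Communication Model

Both links are noiseless. In each round the BS transmits $N\le M$ vectors of $\mathbb C^d$, for instance one per antenna. Write $B=M/N$.

A *linear scheme* first draws unitary *scramblers* $U_1,\dots,U_M$, independently of the instance and known to all parties. The BS stores each response $r$ for model $m$ as $U_mr$. The scheme then obeys three rules.

1. Each transmitted vector is a linear combination of responses stored in earlier rounds. In round $0$ it is therefore zero.
2. Each input for model $m$ is $U_m^H$ times a linear combination of the vectors transmitted so far.
3. The output $\hat\theta_m$ is $U_m^H$ times a linear combination of stored responses.

The scalar weights may depend arbitrarily on everything observed. In the lower bounds, a device may evaluate any finite number of inputs per round, for any models, and the BS may see every response separately.

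Rule 2 covers every channel and every beamformer of an $N$-antenna BS. In particular, the noiseless version of [4] with zero initialization is a linear scheme with $U_m=I$.

When $N<M$, beamforming cannot remove the interference. Pick one device from each of the $M$ equal groups, and normalize its beam gains by the gain of its own beam. The resulting $M\times M$ matrix has unit diagonal and rank at most $N$, so its squared Frobenius norm is at least $M^2/N$. Adding over $K/M$ disjoint choices shows that the sum of inverse SINRs in [4] is always at least $K(B-1)$.

A linear scheme uses *time sharing* if each transmitted vector is formed from the responses of one model and used only for that model. Sequential training is the case $N=1$. For integer $B$, time sharing gives each model $\lfloor T/B\rfloor$ iterations. Plain iteration then yields $\mathcal E\le q^{2\lfloor T/B\rfloor}$ on $\mathcal C$, and Chebyshev iteration yields $\mathcal E\le4q^{2\lfloor T/B\rfloor}$ on $\mathcal Q$. The benchmark is thus the factor $q^{2/B}$ per round.

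## III. Multi-Model Downlink-Uplink Transmissions with Superposition

Let $B$ be an integer. We split the models into $N$ clusters of size $B$ and give each cluster one stream.

The streams must be *separable*: a device working on a cluster must have received that cluster's stream, free of the other streams, in the last $B$ rounds. For $N=1$ this holds for any nonzero channel gains and any schedule. For $N>1$ it holds with orthogonal subchannels heard by all devices. It also holds if the BS can zero-force among $N$ sets of devices, each of which stays with one cluster.

We describe one cluster, with models $1,\dots,B$. The scramblers are independent and Haar distributed.

### A. Downlink Broadcast

The BS keeps an estimate $c_{m,t}$ of $a_m=U_m\theta_m^\star$, with $c_{m,t}=0$ for $t\le0$. Let $\omega=e^{2\pi\mathrm i/B}$. In round $t$ it broadcasts

$$v_t=\sum_{j=1}^B\omega^{jt}c_{j,t}. \tag{3}$$

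We use the same definition for $t<0$, where $v_t=0$.

### B. Local Model Update

A device working on model $m$ combines the last $B$ broadcasts into

$$x_{m,t}=\frac1B\sum_{\tau=t-B+1}^{t}\omega^{-m\tau}v_\tau \tag{4}$$

and runs its local routine from $U_m^Hx_{m,t}$. Because the estimates change between broadcasts, this input contains interference from the other models.

### C. Uplink Aggregation

The BS stores $y_{m,t}=U_m\Phi_{m,t}(U_m^Hx_{m,t})$. It applies Gram–Schmidt to the single list

$$y_{1,0},\dots,y_{B,0},\ y_{1,1},\dots,y_{B,1},\ \dots$$

Let $g_{m,t}$ be the unit vector produced by $y_{m,t}$, or zero if $y_{m,t}$ adds no new direction. The BS keeps only the directions that model $m$ itself has contributed:

$$c_{m,t+1}=\sum_{s=0}^{t}g_{m,s}g_{m,s}^H\,y_{m,t}. \tag{5}$$

The output is $\hat\theta_m=U_m^Hc_{m,T}$. Equations (3)–(5) define a linear scheme, and it does not need to know $q$.

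## IV. Optimal Multi-Model Convergence Rate

For real $B\ge1$, consider $h(x)=(1-x)^{-B}-1-Bx/q^2$ on $[0,1)$. This function is strictly convex, with $h(0)=0$, $h'(0)<0$, and $h(x)\to\infty$ as $x\to1$. It therefore has one positive root, which we write as $1-\gamma$, and $h(x)\le0$ exactly when $x\le1-\gamma$. Thus

$$q^2(\gamma^{-B}-1)=B(1-\gamma),\quad\text{which for integer }B\text{ reads}\quad\frac{q^2}{B}\sum_{s=1}^B\gamma^{-s}=1. \tag{6}$$

We first show that $\gamma$ is achievable, and then that it cannot be improved.

### A. Convergence Rate Analysis

For a tuple $z=(z_1,\dots,z_B)$, write $\|z\|_{\rm av}^2=\frac1B\sum_m\|z_m\|^2$.

**Lemma 1.** Let $\mathcal F_1,\dots,\mathcal F_B$ be mutually orthogonal subspaces, and suppose that $\mathcal F_j$ contains a vector $a'_j$ and all the $c_{j,\tau}$. Then (3) and (4) give

$$\|x_t-a'\|_{\rm av}^2=\frac1B\sum_{s=0}^{B-1}\|c_{t-s}-a'\|_{\rm av}^2. \tag{7}$$

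*Proof.* Put $u_\tau=\sum_j\omega^{j\tau}(c_{j,\tau}-a'_j)$. Over any $B$ consecutive values of $\tau$, the average of $\omega^{(j-m)\tau}$ is $\delta_{jm}$. Hence

$$x_{m,t}-a'_m=\frac1B\sum_{\tau=t-B+1}^t\omega^{-m\tau}u_\tau.$$

Parseval's identity gives $\sum_m\|x_{m,t}-a'_m\|^2=\frac1B\sum_\tau\|u_\tau\|^2$. Orthogonality gives $\|u_\tau\|^2=\sum_j\|c_{j,\tau}-a'_j\|^2$. ∎

**Proposition 1.** Let $N\mid M$ and $d>2T$, and let the streams be separable. Put $R^2=\frac1M\sum_m\|\theta_m^\star\|^2$. Under Assumption 1, the scheme of Section III satisfies

$$\sqrt{\mathcal E}\le R\gamma^{T/2}+\frac{\zeta}{1-q}+\frac{R}{1-q}\sqrt{\frac{(B-1)(T+1)}{d-2T}}. \tag{8}$$

*Proof.* By Minkowski's inequality, it suffices to treat one cluster, with $R=\|a\|_{\rm av}$.

For the analysis, append $y_{m,T}:=a_m$, $m=1,\dots,B$, to the Gram–Schmidt list. Define

$$P_m=\sum_{t=0}^Tg_{m,t}g_{m,t}^H,\qquad a'_m=P_ma_m,\qquad\Delta=\|a-a'\|_{\rm av}.$$

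The projections $P_m$ have mutually orthogonal ranges. Gram–Schmidt vectors produced after $y_{m,t}$ are orthogonal to it, so $c_{m,t+1}=P_my_{m,t}$.

*Step 1: the error recursion.* Let $\epsilon_t=\|c_t-a'\|_{\rm av}$. We have $c_{m,t+1}-a'_m=P_m(y_{m,t}-a_m)$. Hence (1) and Lemma 1 give

$$\epsilon_{t+1}\le q\|x_t-a\|_{\rm av}+\zeta\le q\Big(\frac1B\sum_{s=0}^{B-1}\epsilon_{t-s}^2\Big)^{1/2}+q\Delta+\zeta.$$

Set $\xi=(q\Delta+\zeta)/(1-q)$. We claim that $\epsilon_t\le R\gamma^{t/2}+\xi$. For $t\le0$ this holds because $\epsilon_t=\|a'\|_{\rm av}\le R$. If it holds up to time $t$, Minkowski's inequality and (6) give

$$\epsilon_{t+1}\le R\Big(\frac{q^2}B\sum_{s=0}^{B-1}\gamma^{t-s}\Big)^{1/2}+q\xi+q\Delta+\zeta=R\gamma^{(t+1)/2}+\xi.$$

Consequently, for every realization of the scramblers,

$$\|c_T-a\|_{\rm av}\le R\gamma^{T/2}+\frac{\Delta+\zeta}{1-q}. \tag{9}$$

*Step 2: the projection loses little.* The vector $a_m$ lies in the span of all the Gram–Schmidt vectors, so

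$$\|a_m-a'_m\|^2=\sum_{j\ne m}\sum_{t=0}^T|g_{j,t}^Ha_m|^2.$$

Fix $j\ne m$ and $t$. If $(m,T)$ precedes $(j,t)$ in the list, the corresponding term is zero.

Otherwise, condition on all scramblers except $U_m$. Let $\mathcal A$ be the span of the vectors $x_{m,s}$ and $y_{m,s}$ for which $(m,s)$ precedes $(j,t)$. Then $\dim\mathcal A\le2T$. Each $x_{m,s}$ is a combination of responses from rounds before $s$, so $g_{j,t}\perp\mathcal A$.

The computation of $g_{j,t}$ uses $U_m$ only through the products $U_m^Hx_{m,s}$ and $U_m\Phi_{m,s}(U_m^Hx_{m,s})$, for the same indices $s$. Condition on these products as well, which determines $g_{j,t}$.

Recall a basic property of a Haar isometry $W$ between spaces of equal dimension. Given $Wu$ for a fixed vector $u$, the restriction of $W$ to $u^\perp$ is a Haar isometry onto $(Wu)^\perp$. The same holds for $W^H$. Applying this once per product shows that $U_m$ is known on $U_m^H\mathcal A$ and is a Haar isometry from the complement of that space onto $\mathcal A^\perp$.

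The component of $a_m=U_m\theta_m^\star$ in $\mathcal A^\perp$ is therefore uniform on a sphere of radius at most $\|\theta_m^\star\|$. It follows that

$$\mathbb E|g_{j,t}^Ha_m|^2\le\frac{\|\theta_m^\star\|^2}{d-2T},\qquad\text{and so}\qquad\mathbb E\Delta^2\le R^2\,\frac{(B-1)(T+1)}{d-2T}.$$

Taking the root mean square of (9) proves (8). ∎

The drift term in (8) is the one obtained from (1) with a perfect downlink, and there is no SINR term.

The last term can be removed by restarting. After $T$ rounds, send the current estimates in $B$ rounds, move the origins to them, and draw new scramblers. Suppose $\zeta=0$ and fix $\gamma'\in(\gamma,1)$. Choose $T$ with $4\gamma^T\le(\gamma')^{T+B}$, and then $d$ so large that the last term of (8) is at most the first. Each such period multiplies $\mathcal E$ by at most $(\gamma')^{T+B}$, so the models converge linearly to their optima in a fixed dimension.

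### B. Lower Bound for Linear Schemes

**Proposition 2.** Let $1\le N\le M$, $T\ge1$ and $\epsilon>0$, and consider either class $\mathcal C$ or class $\mathcal Q$. For all sufficiently large $d$:

(a) every linear scheme has an instance in the class with $\mathcal E\ge q^2\gamma^{T-1}-\epsilon$;

(b) every linear scheme with nonrandom scramblers has an instance in the class with $\mathcal E\ge q^{2+2(T-1)/B}-\epsilon$.

The proof tracks the Gram matrix of the parts of the optima that have not yet been broadcast. The next lemma limits how fast this matrix can shrink. We write $\operatorname{diag}G$ for the diagonal part of $G$.

**Lemma 2.** Let $I=G_0\succeq G_1\succeq\dots\succeq G_n$ be Hermitian $M\times M$ matrices with $\operatorname{rank}(G_t-G_{t+1})\le N$.

(a) If $G_{t+1}\succeq q^2\operatorname{diag}G_t$ for all $t<n$, then $\frac1M\operatorname{tr}G_n\ge\gamma^n$.

(b) If $G_{t+1}\succeq q^2G_t$ for all $t<n$, then $\frac1M\operatorname{tr}G_n\ge q^{2n/B}$.

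*Proof.* We may assume $n\ge1$. In both cases, all $G_t$ are positive definite by induction.

(a) Put $D_t=\operatorname{diag}G_t$, $E_t=G_t-G_{t+1}$, and $x_t=\frac1M\operatorname{tr}(D_t^{-1}E_t)\in[0,1)$.

The matrix $G_{t+1}^{-1}E_t$ has nonnegative eigenvalues, of which at most $N$ are nonzero. Since $G_{t+1}^{-1}\preceq q^{-2}D_t^{-1}$, their sum is at most $Mx_t/q^2$. The arithmetic–geometric mean inequality gives

$$\frac{\det G_t}{\det G_{t+1}}=\det(I+G_{t+1}^{-1}E_t)\le\Big(1+\frac{Bx_t}{q^2}\Big)^N.$$

The same inequality, applied to the diagonal entries, gives

$$\frac{\det D_{t+1}}{\det D_t}\le(1-x_t)^M.$$

Let $\bar x$ be the average of $x_0,\dots,x_{n-1}$. Multiply each bound over $t$, use the concavity of the logarithm, and apply Hadamard's inequality $\det G_n\le\det D_n$. This yields

$$\Big(1+\frac{B\bar x}{q^2}\Big)^{-Nn}\le\det G_n\le\det D_n\le(1-\bar x)^{Mn}. \tag{10}$$

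Comparing the two ends gives $h(\bar x)\le0$, so $\bar x\le1-\gamma$. By (6), the left side of (10) is then at least $\gamma^{BNn}=\gamma^{Mn}$. Hence $\frac1M\operatorname{tr}G_n\ge(\det G_n)^{1/M}\ge\gamma^n$.

(b) The eigenvalues of $G_t^{-1}G_{t+1}$ are at least $q^2$, and at most $N$ of them differ from one. Hence $\det G_n\ge q^{2Nn}$, and we conclude in the same way. ∎

**An ideal instance.** Let $\mathcal H$ be the Hilbert space with an orthonormal basis $\{e_w\}$ indexed by the nonempty finite words over $\{1,\dots,M\}$. Let $\ell_me_w=e_{mw}$ prepend the letter $m$. The $\ell_m$ are isometries whose ranges are orthogonal to each other and to $e_1,\dots,e_M$.

With $\sigma=\sqrt{1-q^2}$, the vectors

$$z_m^\star=\sigma\sum_{k\ge0}q^k\ell_m^ke_m=\sigma e_m+q\ell_mz_m^\star \tag{11}$$

are orthonormal. Define

$$\varphi_m(z)=\begin{cases}\sigma e_m+q\ell_mz&\text{for }\mathcal C,\\ \sigma e_m+q(\ell_m+\ell_m^*)z-q^2z&\text{for }\mathcal Q.\end{cases} \tag{12}$$

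**A random instance in $\mathbb C^d$.** Let $A_m=O_m\Lambda O_m^H$, where the $O_m$ are independent Haar unitaries and $\Lambda$ is diagonal. Let the $b_m$ be independent uniform unit vectors, independent of the $O_m$.

- For $\mathcal C$, the entries of $\Lambda$ are the $d$-th roots of unity. Set $\Phi_m(\theta)=\sigma b_m+qA_m\theta$ and $p_k(x)=x^k$.
- For $\mathcal Q$, the entries of $\Lambda$ are equally spaced quantiles of the semicircle law on $[-2,2]$. The loss has gradient $\alpha[((1+q^2)I-qA_m)\theta-\sigma b_m]$, so its Hessian has spectrum in $[\alpha(1-q)^2,\alpha(1+q)^2]=[\lambda,L]$. Thus $\Phi_m(\theta)=\sigma b_m+qA_m\theta-q^2\theta$. Set $p_0=1$, $p_1=x$ and $p_{k+1}=xp_k-p_{k-1}$.

In both cases the $p_k$ are orthonormal for the limiting spectral law $\mu$ of $\Lambda$, and $\|p_k(A_m)\|\le k+1$. The generating functions $(1-qx)^{-1}$ and $(1-qx+q^2)^{-1}$, respectively, give

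$$\theta_m^\star=\sigma\sum_{k\ge0}q^kp_k(A_m)b_m.$$

Finally, rescale each $b_m$ so that $\|\theta_m^\star\|=1$. The instance then belongs to its class, and $\|b_m\|\le(1+q)^2/\sigma$.

Write each word uniquely as $w=m_1^{k_1}\cdots m_r^{k_r}j$, where $j$ is its last letter, $r\ge0$, $k_i\ge1$ and $m_i\ne m_{i+1}$. Define a linear map on finitely supported vectors by

$$\Psi e_w=p_{k_1}(A_{m_1})\cdots p_{k_r}(A_{m_r})\,b_j.$$

The recurrences for $p_k$ give $A_m\Psi=\Psi\ell_m$ for $\mathcal C$, and $A_m\Psi=\Psi(\ell_m+\ell_m^*)$ for $\mathcal Q$. In both cases,

$$\Phi_m(\Psi z)=\Psi\varphi_m(z). \tag{13}$$

We use Voiculescu's asymptotic freeness theorem [17], [19, Sec. 5.4] in the following form. Let $f_1,\dots,f_r$ be polynomials in $x$ and $\bar x$ with zero $\mu$-mean, where $r\ge1$, and let $m_i\ne m_{i+1}$. Then $\frac1d\operatorname{tr}\big(f_1(A_{m_1})\cdots f_r(A_{m_r})\big)\to0$ in probability as $d\to\infty$.

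**Lemma 3.** Fix $T$ and $\epsilon>0$. With probability tending to one as $d\to\infty$, all $m$ and all $z$ supported on words of length at most $T$ satisfy

$$\Big|\,\|\Psi z-\theta_m^\star\|-\|z-z_m^\star\|\,\Big|\le\epsilon\,\big(1+\|z-z_m^\star\|\big). \tag{14}$$

*Proof.* First take the $b_m$ before rescaling. Write $\Psi e_w=Xb_j$ and $\Psi e_{w'}=X'b_{j'}$. Given the $A_m$, the inner product of these vectors has mean $\delta_{jj'}\frac1d\operatorname{tr}(X^HX')$ and variance at most $\|X^HX'\|^2/d=O(1/d)$.

We claim that $\frac1d\operatorname{tr}(X^HX')$ tends to $1$ if $X$ and $X'$ are the same formal product, and to $0$ otherwise. If both products are empty, this is clear. If exactly one is empty, or if they begin with different matrices, asymptotic freeness applies directly.

Otherwise they begin with $p_k(A_m)$ and $p_{k'}(A_m)$. Write $\bar p_kp_{k'}=\delta_{kk'}+f$, where $f$ has zero mean. The term containing $f$ tends to zero by freeness. The other term involves shorter products, so the claim follows by induction.

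Thus, for each fixed $n$, the Gram matrix of $\{\Psi e_w:|w|\le n\}$ tends to the identity in probability.

Now truncate the series for $z_m^\star$ and $\theta_m^\star$ after $n\ge T$ terms. The map $\Psi$ sends the first truncation to the second. The omitted tails have norms at most $q^n$ and $\|b_m\|\sum_{k\ge n}(k+1)q^k$. Choosing $n$ large and then letting $d\to\infty$ proves (14).

Taking $z=0$ shows that the rescaling factors tend to one in probability. The Gram matrices therefore still converge after rescaling, and the same truncation argument applies. ∎

*Proof of Proposition 2.* (a) Run the scheme on the random instance. Scrambling replaces $(A_m,b_m)$ by $(U_mA_mU_m^H,U_mb_m)$, which leaves the joint law unchanged. We therefore work in scrambled coordinates and define $\Psi$ there.

Record all scalar weights used in the run. Replay the run in $\mathcal H$ with these weights and the maps $\varphi_m$. By (13), each vector of the actual run is the image under $\Psi$ of its replayed counterpart.

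Let $V_t$ be the span of the replayed transmissions in rounds $0,\dots,t$, so that $V_0=\{0\}$. Put

$$\mathcal K_t=\bigoplus_{m=1}^M\big(\mathbb Ce_m\oplus\ell_mV_t\big).$$

We claim that all responses up to round $t$ lie in $\mathcal K_t$, and hence that $V_{t+1}\subseteq\mathcal K_t$. For $\mathcal C$ this is immediate from (12). For $\mathcal Q$, use induction. An input $z\in V_t$ with $t\ge1$ lies in $\mathcal K_{t-1}$, so $\ell_m^*z\in V_{t-1}$. Both $z$ and $\ell_m^*z$ then lie in $\mathcal K_t$, as required.

Let $P_V^\perp$ denote projection onto $V^\perp$, and let $G_t$ be the Gram matrix of the vectors $P_{V_t}^\perp z_m^\star$, $m=1,\dots,M$. Then $G_0=I$, and $G_t-G_{t+1}$ is positive semidefinite of rank at most $N$. By (11),

$$P_{\mathcal K_t}^\perp z_m^\star=q\,\ell_mP_{V_t}^\perp z_m^\star. \tag{15}$$

These vectors are mutually orthogonal, so their Gram matrix is $q^2\operatorname{diag}G_t$. Since $V_{t+1}\subseteq\mathcal K_t$, it follows that $G_{t+1}\succeq q^2\operatorname{diag}G_t$.

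The replayed outputs $z_m$ lie in $\mathcal K_{T-1}$, which is supported on words of length at most $T$. By (15) and Lemma 2(a),

$$\frac1M\sum_m\|z_m-z_m^\star\|^2\ge\frac{q^2}M\operatorname{tr}G_{T-1}\ge q^2\gamma^{T-1}.$$

Lemma 3 transfers this bound to the actual outputs, with arbitrarily small loss, on an event whose probability tends to one and does not depend on the scheme. The bound in (a) thus holds on average over the random instance, and hence for some fixed instance.

(b) The scramblers are now fixed, so we may choose the instance directly in scrambled coordinates. Use one matrix $A$ for all models, with independent vectors $b_m$.

Replace the word basis by $\{e_{k,j}:k\ge0,\ 1\le j\le M\}$, where $e_{k,j}$ has length $k+1$ and $e_m=e_{0,m}$. Replace every $\ell_m$ by the shift $\ell e_{k,j}=e_{k+1,j}$, and set $\Psi e_{k,j}=p_k(A)b_j$. Equations (11)–(13) still hold. So does Lemma 3, which now needs only the orthonormality of the $p_k$.

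Repeat the argument with $\mathcal K_t=\operatorname{span}\{e_1,\dots,e_M\}\oplus\ell V_t$. The residuals in (15) now have Gram matrix $q^2G_t$. Lemma 2(b) gives the result. ∎

For $N\mid M$, Propositions 1 and 2(a) show that every limit point, as $d\to\infty$, of the minimax error on $\mathcal C$ lies in

$$[\,q^2\gamma^{T-1},\ \gamma^T\,].$$

Hence $\gamma$ is the exact optimal rate. Part (b) shows that beamforming alone, however it is designed, cannot beat the worst-case rate of time sharing on either class.

### C. Accelerated Training of Quadratic Models

The hard instance for $\mathcal C$ is not a gradient map. We now show that the same gain occurs for actual losses, against the best accelerated time-sharing method.

Keep (3) and (4), take $U_m=I$, and replace (5) by

$$c_{m,t+1}=x_{m,t}-\frac1\alpha\nabla F_m(x_{m,t})+q^2\Big(x_{m,t}-\frac1B\sum_{s=1}^Bx_{m,t-s}\Big). \tag{16}$$

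For $B=1$, this is Polyak's heavy-ball method [20].

**Proposition 3.** Let $N\mid M$, let the streams be separable, and fix $T\ge1$. Draw the random quadratic instance of Section IV-B, with independent $A_m$, and include this draw in the expectation (2). As $d\to\infty$:

(a) the scheme (16) has $\limsup\mathcal E\le\gamma^T$;

(b) every linear scheme has $\liminf\mathcal E\ge q^2\gamma^{T-1}$;

(c) every time-sharing scheme has $\liminf\mathcal E\ge q^{2+2(T-1)/B}$.

*Proof.* (a) Replay one cluster in $\mathcal H$. We claim that

$$c_{m,t+1}=\sigma e_m+q\ell_mx_{m,t}\qquad(t\ge0).$$

Suppose this holds at all earlier times. Then $\ell_m^*c_{j,\tau}=q\,\delta_{jm}\,x_{m,\tau-1}$ for all $\tau\le t$, where both sides vanish for $\tau\le0$. By (3) and (4),

$$\ell_m^*x_{m,t}=\frac qB\sum_{s=1}^Bx_{m,t-s}.$$

Substituting this and (12) into (16) proves the claim.

The vectors $c_{m,t}$ and $z_m^\star$ are therefore supported on words that begin with $m$. Also, $c_{m,t+1}-z_m^\star=q\ell_m(x_{m,t}-z_m^\star)$. With $\epsilon_t=\|c_t-z^\star\|_{\rm av}$, Lemma 1 gives

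$$\epsilon_{t+1}^2=\frac{q^2}B\sum_{s=0}^{B-1}\epsilon_{t-s}^2,\qquad\epsilon_t=1\text{ for }t\le0.$$

By (6) and induction, $\epsilon_T^2\le\gamma^T$. The actual errors are bounded uniformly in $d$, so Lemma 3 and bounded convergence prove (a).

(b) This was shown in the proof of Proposition 2(a).

(c) Suppose that model $m$ receives $n_m$ vectors after round $0$, so that $\sum_mn_m\le N(T-1)$. By (12) and induction, its replayed responses lie in $\operatorname{span}\{\ell_m^ke_m:k\le n_m\}$. The responses of the other models are orthogonal to this whole chain.

By (11), the replayed squared error of model $m$ is at least $q^{2(n_m+1)}$. By convexity, the average over $m$ is at least $q^{2+2(T-1)/B}$. Lemma 3 completes the proof. ∎

## V. Numerical Results

We evaluate the rate formula; no simulation is involved. Sequential training on one stream has the factor $q^{2/M}$ per round, so the optimal speedup is $S=\ln\gamma/\ln q^{2/M}$.

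Writing $\gamma=e^{-2u}$ turns (6) into

$$q^{-2}=e^{(B+1)u}\,\frac{\sinh Bu}{B\sinh u}.$$

For $B>1$, the fraction lies strictly between $1$ and $e^{(B-1)u}$. Hence $(B+1)u<\ln q^{-2}<2Bu$. As $q\to1$, we have $u\to0$, and the logarithm of the fraction is $O(u^2)$. Since $S=2Mu/\ln q^{-2}$, we obtain, for $N<M$,

$$N<S<\frac{2MN}{M+N},\qquad\lim_{q\to1}S=\frac{2MN}{M+N}. \tag{17}$$

The limiting speedup is the harmonic mean of the number of streams and the number of models. Table I gives $S$ for a single-antenna BS, where time sharing has speedup $1$.

**Table I.** Optimal speedup for $N=1$.

| | $M=2$ | $M=4$ | $M=10$ |
|---|---|---|---|
| $q=0.5$ | 1.25 | 1.43 | 1.57 |
| $q=0.9$ | 1.32 | 1.57 | 1.77 |
| $q\to1$ | 1.33 | 1.60 | 1.82 |

The saving is in rounds, and hence in downlink channel uses. As in [4], every group computes and uploads in every round, so we claim no saving in uplink traffic or computation.

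## VI. Conclusion

We have found the optimal worst-case rate of multi-model FL with contractive local training, for noiseless linear schemes in high dimension with $N\mid M$ separable streams. Beamforming alone cannot beat time sharing in this setting. Random scrambling with deliberate superposition does, by a factor that approaches $2M/(M+N)$ as $q\to1$ and never exceeds it. The same lower bound holds for quadratic losses and is attained on a random ensemble.

For worst-case quadratics, we have shown only that the optimal factor lies between $\gamma$ and $q^{2/B}$. Receiver noise, nonlinear coding, and lower bounds for time-varying scramblers also remain open.
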